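\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Coverage for Conformal Counterfactual Inference with Synthetic Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the coverage guarantee for synthetic data-powered conformal counterfactual inference (SP-CCI), a method of Farzaneh, Zecchin, and Simeone. SP-CCI returns the narrowest interval whose estimated miscoverage passes a test. The estimate is not monotone in the width, so the pointwise bound used in the original proof does not suffice. We view the non-monotone part as the input to a queue and bound it by expanding a square. One application of McDiarmid's inequality then proves the guarantee for the unmodified algorithm, with its original constant, for every failure probability $\delta\le\exp(-1/2)\approx0.61$. No symmetrization, chaining, or union bound is used. The original claim allows every $\delta<1$, and we show by example that it is false near $\delta=1$. Our proof also gives a margin that is valid for all $\delta$ and is no larger than the original one in the range above.
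\end{abstract}

\section{Introduction}

\subsection{Context and Motivation}

Suppose that a hospital has given a new drug to a few patients and holds records on many who never received it. A physician wants an interval for the response that an untreated patient would have had to the drug. \emph{Conformal counterfactual inference} (CCI) \citep{lei} calibrates such an interval on the few treated patients. SP-CCI, introduced by Farzaneh, Zecchin, and Simeone \citep{source}, also uses the untreated records. It labels them with a generative model, removes the model's bias by prediction-powered inference \citep{ppi}, and widens an initial interval until the estimated miscoverage, plus a margin, first falls to the target $\alpha$.

The main result on SP-CCI \citep[Proposition~4.1]{source} states that the output has coverage at least $1-\alpha$ with probability at least $1-\delta$. The proof given there takes Hoeffding's bound for a fixed width and applies it at the width selected from the data. This step could be justified if the estimate decreased with the width, as asserted in \citep[Appendix~J]{source}. However, the bias correction makes the estimate jump up as well as down. A proof must therefore control all widths that are too small at once. We do so by an elementary argument that takes about one page (Appendix~\ref{app:proofs}).

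\textbf{Scope:} The proposition cannot be proved exactly as printed, since it is false for $\delta\ge0.999$ (Sec.~\ref{sec:ex1}). We prove it for $\delta\le\exp(-1/2)$, with no change to the algorithm and no further condition on $\alpha$, the sample sizes, the outcomes, or the generator. This range includes every value of $\delta$ used in the experiments of \citep{source}. We do not settle the unmodified statement for $\exp(-1/2)<\delta<0.999$. A change to either the margin or the selection rule makes it true for all $\delta$.

\textbf{Coverage guarantee:} As in the proof in \citep{source}, coverage is evaluated under the population law of the covariates and the treated outcome. Coverage within the untreated subpopulation requires different weights (Sec.~\ref{sec:ex2}). Our argument handles both targets.

\subsection{Further Related Work and Main Contributions}

Appendix~\ref{app:related} compares the available techniques and credits the ideas used here. The closest earlier result is that of Einbinder, Ringel, and Romano \citep{einbinder}, which builds on risk-controlling prediction sets (RCPS) \citep{bates}. It concerns a more conservative rule, under which every wider interval must also pass the test. We know of no earlier complete proof for the rule used by SP-CCI. Our contributions are the following.

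$\bullet$ \textbf{Methodology:} We bound the maximal difference between two importance-weighted empirical tail functions by a leave-one-out argument for a queue (Lemma~\ref{lem:queue}). This takes the place of empirical process theory.

$\bullet$ \textbf{Theory:} We deduce the coverage guarantee, in a stronger form that holds simultaneously for all intervals passing the test (Theorem~\ref{thm:main} and Proposition~\ref{prop:source}). The case of approximate weights follows in one line.

$\bullet$ \textbf{Examples:} We show which parts of the original statements need correction. The appendix result on the variant SP-CCI++ \citep[Theorem~E.1]{source} is corrected and proved in Appendix~\ref{app:eff}.

\section{Problem Definition}

Each unit has covariates $X$, a treatment $T\in\{0,1\}$, and real potential outcomes $Y(0),Y(1)$, of which only $Y(T)$ is observed. Units are i.i.d., and $T$ is independent of the potential outcomes given $X$. Write $p=\Pr(T=1)$ and $e(x)=\Pr(T=1\mid X=x)$. Let $e_-=\inf_x e(x)>0$ and $e_+=\sup_x e(x)<1$.

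We condition throughout on the treatments of the calibration units, of which $n_1\ge1$ are treated and $n_0\ge n_1$ are untreated. A guarantee that holds under this conditioning also holds on average. The treated units give i.i.d.\ pairs $(X_i,Y_i)$ with $Y_i=Y_i(1)$. Independently, the untreated units give i.i.d.\ covariates $\tilde X_j$. An arbitrary fixed generator $\hat P_{Y(1)|X}$, run independently on each unit, supplies a label $\hat Y_i$ for $X_i$ and a label $\tilde Y_j$ for $\tilde X_j$. We denote all of these data by $\mathcal D$.

For fixed functions $\hat q_{\rm lo}$ and $\hat q_{\rm hi}$, define the intervals and the score
\[
\Gamma_\eta(x)=[\hat q_{\rm lo}(x)-\eta,\ \hat q_{\rm hi}(x)+\eta],
\qquad
\sigma(x,y)=\max\{\hat q_{\rm lo}(x)-y,\ y-\hat q_{\rm hi}(x)\}.
\]
An independent test point $(X,Y(1))$ is drawn from $Q_XP_{Y(1)|X}$, where $Q_X$ is the target covariate law. The setting of \citep{source} is $Q_X=P_X$. With $S=\sigma(X,Y(1))$, the miscoverage probability is
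\[
L_\eta=\Pr\big(Y(1)\notin\Gamma_\eta(X)\big)=\Pr(S>\eta).
\]
Given $\alpha,\delta\in(0,1)$, the requirement on a data-dependent widening $\hat\eta$ is
\begin{equation}\label{eq:goal}
\Pr\Big(\Pr\big(Y(1)\in\Gamma_{\hat\eta}(X)\mid\mathcal D\big)\ge1-\alpha\Big)
=\Pr(L_{\hat\eta}\le\alpha)\ge1-\delta .
\end{equation}

\section{Background: Conformal Inference with Synthetic Counterfactuals}

Let $w=dQ_X/dP_{X|T=1}$ and $\tilde w=dQ_X/dP_{X|T=0}$ be the importance weights, assumed to exist and to be bounded by constants $W$ and $\tilde W$. For $Q_X=P_X$, Bayes' rule gives the weights of SP-CCI,
\begin{equation}\label{eq:weights}
w(x)=\frac{p}{e(x)}\le W=\frac{p}{e_-},
\qquad
\tilde w(x)=\frac{1-p}{1-e(x)}\le\tilde W=\frac{1-p}{1-e_+}.
\end{equation}
The method has three steps.

\textbf{1. Compute scores and weights:} Set $S_i=\sigma(X_i,Y_i)$, $\hat S_i=\sigma(X_i,\hat Y_i)$, $\tilde S_j=\sigma(\tilde X_j,\tilde Y_j)$, $w_i=w(X_i)$, and $\tilde w_j=\tilde w(\tilde X_j)$. Weighting turns the covariate law of either arm into $Q_X$. The law of $Y(1)$ given $X$ and the generator are the same in both arms. Hence, for every bounded measurable $f$,
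\begin{equation}\label{eq:balance}
\E[w_if(S_i)]=\E[f(S)],
\qquad
\E[w_if(\hat S_i)]=\E[\tilde w_jf(\tilde S_j)].
\end{equation}
In particular, all weights have mean one, so that $W,\tilde W\ge1$, $\E[w_i^2]\le W$, and $\E[\tilde w_j^2]\le\tilde W$.

\textbf{2. Estimate the miscoverage:} Let $r=\lfloor n_0/n_1\rfloor$. The $i$-th \emph{block} consists of treated unit $i$ and the untreated units $j\in G_i=\{r(i-1)+1,\dots,ri\}$. The $n_1$ blocks are independent. After collecting terms, the estimator of \citep{source} reads $\hat L_\eta=A_\eta-D_\eta$, where
\[
A_\eta=\frac1{n_1}\sum_{i=1}^{n_1}w_i\one(S_i>\eta),
\qquad
D_\eta=\frac1{n_1}\sum_{i=1}^{n_1}w_i\one(\hat S_i>\eta)
-\frac1{rn_1}\sum_{j=1}^{rn_1}\tilde w_j\one(\tilde S_j>\eta).
\]

\textbf{3. Select the widening:} Return $\Gamma_{\hat\eta}$ with
\begin{equation}\label{eq:rule}
\hat\eta=\min\{\eta\ge0:\hat L_\eta+Ch\le\alpha\},
\qquad
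C=\frac2{e_-}+\frac1{1-e_+},
\qquad
h=\sqrt{\frac{\log(1/\delta)}{2n_1}}.
\end{equation}
Here and below, if no $\eta$ qualifies, the widening is $\infty$ and the interval is $\mathbb R$.

\section{Coverage via a Queueing Inequality}

The real-data term $A_\eta$ is monotone, so it needs to be examined at only one point. The difficulty lies in the synthetic term $D_\eta$, which has mean zero but may be large at the selected widening.

\subsection{Controlling the Synthetic Counterfactual Labels}

Read the synthetic scores as arrival times at a queue. A treated unit adds $w_i/n_1$ to the workload. An untreated unit removes $\tilde w_j/(rn_1)$, or empties the queue if less is present. The final workload is exactly $\max_\eta D_\eta$.

An arriving unit finds the queue formed by the other units. A unit that adds work therefore finds a queue that is on average no longer than the full one, and a unit that removes work finds one that is no shorter. This makes the cross term in the squared workload nonpositive in expectation, and gives the following bound.

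\begin{lemma}\label{lem:queue}
Let $(s_k,c_k)$, $k=1,\dots,N$, be independent pairs of real random variables. Assume that each $c_k$ is bounded and is either always nonnegative or always nonpositive, and that $\sum_k\E[c_kf(s_k)]=0$ for every bounded measurable $f$. Then
\[
Z=\max_{\eta\in\mathbb R}\sum_kc_k\one(s_k>\eta)
\qquad\text{satisfies}\qquad
\E[Z^2]\le\sum_k\E[c_k^2].
\]
\end{lemma}

\subsection{Theoretical Guarantees}

The lemma prices the search over $\eta$ at one additive term in the margin. Put
\[
R=2W+\tilde W,
\qquad
t_0=Rh+\sqrt{\frac{W+\tilde W}{n_1}}.
\]
All statements in this section are proved in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
For all $\alpha,\delta\in(0,1)$, with probability at least $1-\delta$, every $\eta$ with $\hat L_\eta+t_0\le\alpha$ satisfies $L_\eta\le\alpha$.
\end{theorem}

The constant $C$ ignores the factors $p$ and $1-p$ in \eqref{eq:weights}, so it exceeds $R$. The surplus pays for the additive term, which yields the guarantee of \citep[Proposition~4.1]{source}.

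\begin{proposition}[Coverage of SP-CCI]\label{prop:source}
Let $Q_X=P_X$ and $0<\delta\le\exp(-1/2)$. Then $Ch\ge t_0$, and the SP-CCI rule \eqref{eq:rule} satisfies \eqref{eq:goal}.
\end{proposition}

Under treatment imbalance, $t_0$ can be much smaller than $Ch$. For $e\equiv0.1$ and $\delta=0.1$, the two margins are about $4.6/\sqrt{n_1}$ and $22.7/\sqrt{n_1}$.

Since Theorem~\ref{thm:main} is simultaneous in $\eta$, it also covers estimated weights, even if they are computed from the calibration data. The next statement corrects \citep[Proposition~4.2]{source}, whose margin $h$ is too small (Sec.~\ref{sec:ex3}).

\begin{proposition}\label{prop:approx}
Let $\tilde L_\eta$ be the estimator computed with weights that differ from each $w_i$ by at most $\epsilon$ and from each $\tilde w_j$ by at most $\tilde\epsilon$. For any $t\ge t_0$, the widening $\min\{\eta\ge0:\tilde L_\eta+\epsilon+\tilde\epsilon+t\le\alpha\}$ satisfies \eqref{eq:goal}.
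\end{proposition}

Finally, we record what the known RCPS argument \citep{bates,einbinder} gives. The rule below agrees with \eqref{eq:rule} when $\hat L_\eta$ is nonincreasing, and can otherwise return a wider interval.

\begin{proposition}\label{prop:rcps}
Let $Q_X=P_X$. For every $\delta\in(0,1)$, the widening
$\bar\eta=\min\{\eta\ge0:\hat L_{\eta'}+Ch\le\alpha\text{ for all }\eta'\ge\eta\}$
satisfies \eqref{eq:goal}.
\end{proposition}

\section{Examples}

Three examples explain the differences between our statements and those of \citep{source}. In each, $X$ is uniform on $\{1,2\}$, the weights are \eqref{eq:weights}, and $\hat q_{\rm lo}=\hat q_{\rm hi}=0$. The score of a nonnegative label is then the label itself.

\subsection{A Restriction on \texorpdfstring{$\delta$}{delta} Is Necessary}\label{sec:ex1}

Take $e(1)=3/4$ and $e(2)=1/4$, so that $w(1)=\tilde w(2)=2/3$, $w(2)=2$, and $C=12$. Let $Y(1)=3$, let the generator output $X$, and take $n_1=1$ and $n_0=2$.

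If $X_1=1$, then $\hat L_2=2/3$. If $X_1=2$, then $\hat L_1\le2/3$ and $\hat L_2=2$, which also shows that the estimate is not monotone. For $\alpha=0.95$ and $\delta\ge0.999$, we have $Ch<0.27<\alpha-2/3$. Thus \eqref{eq:rule} always returns $\hat\eta\le2$, and the coverage is zero with probability one. These parameters are extreme, and the example serves only to rule out a proof for all $\delta$.

\subsection{The Weights Determine the Test Population}\label{sec:ex2}

Keep the same propensity score. Let $Y(1)=\one(X=2)$, let the generator output $0$, and fix $\alpha=0.6$ and any $\delta$. As $n_1\to\infty$, we have $\hat L_0\to1/2$ in probability, so $\Pr(\hat\eta=0)\to1$. Among untreated units, however, $\Gamma_0$ has miscoverage $\Pr(X=2\mid T=0)=3/4>\alpha$.

The test point ``$(X,T=0)$'' in \citep{source} therefore cannot be understood as a draw conditional on $T=0$. For that target, Theorem~\ref{thm:main} applies with $Q_X=P_{X|T=0}$, that is, with $\tilde w=1$ and $w=p(1-e)/((1-p)e)$.

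\subsection{The Margin Must Depend on the Weights}\label{sec:ex3}

Keep the outcomes and generator of Sec.~\ref{sec:ex2}, and take $e(1)=1/2$, $e(2)=10^{-3}$, $n_1=100$, $\alpha=0.15$, and $\delta=0.1$. With probability $1.002^{-100}>0.8$, no treated unit has $X=2$, and then $A_\eta=D_\eta=0$ for all $\eta\ge0$. Since $h<0.11$, a rule with margin $h$ then selects $\eta=0$, although $L_0=1/2$. This contradicts \citep[Proposition~4.2]{source} as printed, even with exact weights.

\section{Conclusion and Future Work}

The coverage guarantee of SP-CCI follows from a second-moment bound for a queue and one concentration inequality. For $\delta\le\exp(-1/2)$, the algorithm is valid as proposed, and its margin can be reduced to $t_0$. It remains to find the largest range of $\delta$ for which \eqref{eq:rule} is always valid, and to obtain an equally simple margin that shrinks as the generator improves.

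\appendix

\section{Further Related Work}\label{app:related}

\noindent\textbf{Concentration at one point:} Reducing coverage to a deviation at a fixed population quantile is a standard step \citep{vovk,bates}. Pournaderi \citep{sharp} recently used it to avoid uniform convergence for weighted conformal prediction. We use it for $A_\eta$. On its own it needs either a monotone estimate or the rule of Proposition~\ref{prop:rcps}, and Sec.~\ref{sec:ex1} shows that its conclusion does not transfer to \eqref{eq:rule}. Recent results for non-monotone losses \citep{angelopoulos,aldirawi} control the expected risk, which is a different requirement from \eqref{eq:goal}.

\noindent\textbf{Uniform bounds:} One could instead bound each of the three sums in $\hat L_\eta$ by a weighted Dvoretzky--Kiefer--Wolfowitz inequality and take a union bound. Pournaderi and Xiang \citep{px} prove such an inequality by bounding an expected supremum and applying McDiarmid's inequality. We follow the same familiar outline, but their first step uses bracketing entropy and leaves an unspecified constant. Huang et al.\ \citep{huang} obtain the explicit radius $W\sqrt{8\log(4/\delta)/n_1}$, which exceeds $4Wh$. For $r=1$ and propensities near $1/2$, three such radii exceed $12h$, while the SP-CCI margin is about $6h$.

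\noindent\textbf{Queues and maximal inequalities:} The recursion in the proof of Lemma~\ref{lem:queue} is Lindley's \citep{lindley}, and squaring it is Kingman's device \citep{kingman}. Similar recursions give maximal inequalities for associated and negatively associated sequences \citep{newman,matula}. That an arrival sees the system without itself is the idea of the arrival theorem \citep{lavenberg}. Our contribution is to combine these ideas for randomly ordered, importance-weighted scores. We have not found the lemma in this form in the literature.

\section{Proofs}\label{app:proofs}

The only external result used in this appendix is McDiarmid's inequality \citep{mcdiarmid}: if $F$ is a function of $n$ independent inputs, and changing any one input changes $F$ by at most $R/n$, then
\begin{equation}\label{eq:mcd}
\Pr(F\le\E[F]-u)\le\exp(-2nu^2/R^2)\qquad\text{for all }u>0.
\end{equation}
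For $n=n_1$ and $u=Rh$, the right-hand side equals $\delta$.

\begin{proof}[Proof of Lemma~\ref{lem:queue}]
Suppose first that the $s_k$ are almost surely distinct. Start from $V=0$, visit the pairs in increasing order of $s_k$, and update $V\leftarrow\max\{V+c_k,0\}$. By induction, $V$ is the largest sum over a final segment, possibly empty, of the $c_k$ visited so far. Its last value is therefore $Z$. Let $V(s)$ be its value after the pairs with $s_k<s$ have been visited. Each update increases $V^2$ by at most $c_k^2+2c_kV$, so
\begin{equation}\label{eq:square}
Z^2\le\sum_kc_k^2+2\sum_kc_kV(s_k).
\end{equation}
Define $V_k(s)$ in the same way with pair $k$ deleted, or equivalently with $c_k$ replaced by $0$. Then $V(s_k)=V_k(s_k)$, and the function $V_k$ is independent of $(s_k,c_k)$. Consider the bounded deterministic functions $v(s)=\E[V(s)]$ and $v_k(s)=\E[V_k(s)]$. The update is nondecreasing in both $V$ and $c_k$. Hence $v_k\le v$ when $c_k$ is nonnegative, and $v_k\ge v$ when $c_k$ is nonpositive. It follows that
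\[
\sum_k\E[c_kV(s_k)]=\sum_k\E[c_kv_k(s_k)]\le\sum_k\E[c_kv(s_k)]=0,
\]
and taking expectations in \eqref{eq:square} proves the claim.

To remove ties, replace $s_k$ by $s_k+U_k/m$, with new independent uniform variables $U_k\in[0,1]$, and call the resulting maximum $Z_m$. The hypothesis is preserved, as one sees by applying it to $s\mapsto\E[f(s+U_1/m)]$. Once $1/m$ is below every nonzero gap between the $s_k$, the order of distinct values is unchanged, so $Z_m\ge Z\ge0$. Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta^*=\min\{\eta\in\mathbb R:L_\eta\le\alpha\}$ be the $(1-\alpha)$-quantile of $S$. Then
\begin{equation}\label{eq:quantile}
L_\eta>\alpha\iff\eta<\eta^*,
\qquad\text{and}\qquad
\Pr(S\ge\eta^*)\ge\alpha .
\end{equation}
For every $\eta<\eta^*$, we have
\[
\hat L_\eta\ge F:=\frac1{n_1}\sum_{i=1}^{n_1}w_i\one(S_i\ge\eta^*)-Z,
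\qquad\text{where } Z=\max_{s\in\mathbb R}D_s .
\]
It thus suffices to show that $\Pr(F\le\alpha-t_0)\le\delta$.

By \eqref{eq:balance}, Lemma~\ref{lem:queue} applies to the $n_1$ pairs $(\hat S_i,w_i/n_1)$ together with the $rn_1$ pairs $(\tilde S_j,-\tilde w_j/(rn_1))$. It gives $\E[Z^2]\le W/n_1+\tilde W/(rn_1)$, and so
\[
\E[F]=\Pr(S\ge\eta^*)-\E[Z]\ge\alpha-\sqrt{(W+\tilde W)/n_1}=\alpha-t_0+Rh .
\]
Moreover,
\[
F=\min_{s\in\mathbb R}\frac1{n_1}\sum_{i=1}^{n_1}
\Big[w_i\one(S_i\ge\eta^*)-w_i\one(\hat S_i>s)+\frac1r\sum_{j\in G_i}\tilde w_j\one(\tilde S_j>s)\Big].
\]
The $i$-th bracket depends only on block $i$ and lies in $[-W,W+\tilde W]$. Changing one block therefore changes $F$ by at most $R/n_1$. By \eqref{eq:mcd},
$\Pr(F\le\alpha-t_0)\le\Pr(F\le\E[F]-Rh)\le\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:source}]
By \eqref{eq:weights}, $C=2W/p+\tilde W/(1-p)$. The inequality of arithmetic and geometric means and the bounds $W,\tilde W\ge1$ give
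\[
C-R=2W\,\frac{1-p}{p}+\tilde W\,\frac{p}{1-p}\ge2\sqrt{2W\tilde W}\ge2\sqrt{W+\tilde W}.
\]
The condition $\delta\le\exp(-1/2)$ says that $h\ge1/(2\sqrt{n_1})$. Hence $Ch\ge t_0$, and Theorem~\ref{thm:main} applies to $\hat\eta$.
\end{proof}

This completes the proof of the main guarantee. The two complements are immediate.

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
In the estimator, the coefficient of $w_i$ has absolute value at most $1/n_1$, and that of $\tilde w_j$ is between $0$ and $1/(rn_1)$. Hence $\hat L_\eta\le\tilde L_\eta+\epsilon+\tilde\epsilon$ for all $\eta$, and Theorem~\ref{thm:main} applies to the selected widening.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rcps}]
If $\bar\eta<\eta^*$, then the left limit $\hat L_{\eta^*-}$ is at most $\alpha-Ch\le\alpha-Rh$. This limit is an average of $n_1$ independent terms in $[-W,W+\tilde W]$. Its mean is at least $\alpha$ by \eqref{eq:balance} and \eqref{eq:quantile}. Now apply \eqref{eq:mcd}.
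\end{proof}

\section{Efficiency Guarantees}\label{app:eff}

SP-CCI++ \citep[Appendix~E]{source} mixes the estimators $A_\eta-\lambda D_\eta$ using a fixed prior $\pi$ on a finite set of values $\lambda\in[0,1]$. For a scale $c>0$, put $\theta=\sqrt{8n_1\log(1/\delta)}/c$ and
\begin{align*}
E(\eta)&=\delta\sum_\lambda\pi(\lambda)\exp\big(\theta(\alpha-A_\eta+\lambda D_\eta)\big),\\
\hat\eta^{++}&=\min\{\eta\ge0:E(\eta')\ge1/\delta\text{ for all }\eta'>\eta\}.
\end{align*}
Since $\theta ch=2\log(1/\delta)$, the prior concentrated at $0$ gives the real-data widening $\hat\eta_0(\alpha)$, where
\[
\hat\eta_0(a)=\min\{\eta\ge0:A_\eta+ch\le a\}.
\]
Theorem~E.1 of \citep{source} takes $c=1$ and $\pi(0)>0$. It asserts \eqref{eq:goal}, and also that $\Pr(\hat\eta^{++}\le\hat\eta_0(\alpha))\to1$ as $\delta\to0$ and $n_1\to\infty$. The first assertion fails in the example of Sec.~\ref{sec:ex3}. The second fails by part (iii) below. Parts (i) and (ii) are corrected versions, proved with the exponential and mixture bounds that also underlie the argument in \citep{source}.

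\begin{theorem}
Fix $c>0$ and the prior $\pi$.
\begin{enumerate}
\item[(i)] If $c\ge R$, then $\hat\eta^{++}$ satisfies \eqref{eq:goal} for every $\delta\in(0,1)$.
\item[(ii)] If $\pi(0)>0$, then for every dataset
\[
\hat\eta^{++}\le\hat\eta_0\big(\alpha-\theta^{-1}\log(1/\pi(0))\big).
\]
If, in addition, $c\ge R$ and $L_\eta<\alpha$ for all $\eta>\eta^*$, then
$\Pr(\hat\eta^{++}\le\hat\eta_0(\alpha)+\gamma)\to1$ for every $\gamma>0$, as $\delta\to0$ and $h\to0$.
\item[(iii)] Whenever $0<\pi(0)<1$, this limit can fail for $\gamma=0$, whatever the value of $c$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Coverage guarantee:} We use Hoeffding's lemma \citep{hoeffding}: a random variable $\xi$ with values in an interval of length $R$ satisfies $\E[\exp(u(\E[\xi]-\xi))]\le\exp(u^2R^2/8)$ for all real $u$. For each $\lambda$, the left limit of $A_\eta-\lambda D_\eta$ at $\eta^*$ is an average of $n_1$ independent terms in $[-W,W+\tilde W]$, with mean at least $\alpha$. Hence
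\[
\E[E(\eta^*-)]\le\delta\exp\big(\theta^2R^2/(8n_1)\big)\le1 .
\]
The event $\hat\eta^{++}<\eta^*$ forces $E(\eta^*-)\ge1/\delta$, so Markov's inequality gives (i).

\emph{Efficiency guarantee:} Keeping only the term $\lambda=0$ in $E(\eta)$ and using the monotonicity of $A_\eta$ gives the inequality in (ii). Let $\eta_1=\max\{\eta^*,0\}$. In the stated limit, $n_1\to\infty$, $\theta\to\infty$, and $A_{\eta_1+\gamma}\to L_{\eta_1+\gamma}<\alpha$ in probability. Thus $\hat\eta^{++}\le\eta_1+\gamma$ with probability tending to one. By (i) for the prior concentrated at $0$, we also have $\hat\eta_0(\alpha)\ge\eta_1$ with probability at least $1-\delta$. This proves (ii).

\emph{Counterexample:} Take a constant propensity score, so that all weights equal one, and let $n_0=n_1+1$ and $\delta=1/n_1$. Let the real scores be uniform on $[0,1]$, and let the synthetic scores be $0$ or $2$ with equal probabilities. On $[0,2)$, $D_\eta$ equals a single random variable $D$, and $\sqrt{n_1}D$ converges in law to $\mathcal N(0,1/2)$.

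For large $n_1$, the point $\eta_0=\hat\eta_0(\alpha)$ lies in $(0,1)$ almost surely. Since $A_\eta$ has jumps of size $1/n_1$, we have $A_{\eta_0}>\alpha-ch-1/n_1$, and so
\[
\delta E(\eta_0)\le\exp(\theta/n_1)\sum_\lambda\pi(\lambda)\exp(\theta\lambda D).
\]
Here $\theta/n_1\to0$ and $\theta/\sqrt{n_1}\to\infty$. On the event $\sqrt{n_1}D\le-1$, the right-hand side is therefore at most $\pi(0)+o(1)$, which is eventually less than one. As $E$ is a right-continuous step function, this gives $\hat\eta^{++}>\eta_0$ on an event whose probability has a positive limit.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aldirawi} T.~Aldirawi, Y.~Li, and W.~Guo. Conformal risk control under non-monotone losses: Theory and finite-sample guarantees. arXiv:2604.01502, 2026.

\bibitem{angelopoulos} A.~N. Angelopoulos. Conformal risk control for non-monotonic losses. arXiv:2602.20151, 2026.

\bibitem{ppi} A.~N. Angelopoulos, S.~Bates, C.~Fannjiang, M.~I. Jordan, and T.~Zrnic. Prediction-powered inference. \emph{Science}, 382:669--674, 2023.

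\bibitem{bates} S.~Bates, A.~Angelopoulos, L.~Lei, J.~Malik, and M.~I. Jordan. Distribution-free, risk-controlling prediction sets. \emph{Journal of the ACM}, 68(6), 2021.

\bibitem{einbinder} B.-S. Einbinder, L.~Ringel, and Y.~Romano. Semi-supervised risk control via prediction-powered inference. arXiv:2412.11174, 2024.

\bibitem{source} A.~Farzaneh, M.~Zecchin, and O.~Simeone. Synthetic counterfactual labels for efficient conformal counterfactual inference. arXiv:2509.04112, 2025. Numbering refers to the revised version, which includes SP-CCI++.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{huang} A.~Huang, L.~Leqi, Z.~C. Lipton, and K.~Azizzadenesheli. Off-policy risk assessment in contextual bandits. arXiv:2104.08977, 2021.

\bibitem{kingman} J.~F.~C. Kingman. Some inequalities for the queue GI/G/1. \emph{Biometrika}, 49:315--324, 1962.

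\bibitem{lavenberg} S.~S. Lavenberg and M.~Reiser. Stationary state probabilities at arrival instants for closed queueing networks with multiple types of customers. \emph{Journal of Applied Probability}, 17:1048--1061, 1980.

\bibitem{lei} L.~Lei and E.~J. Cand\`es. Conformal inference of counterfactuals and individual treatment effects. \emph{Journal of the Royal Statistical Society, Series B}, 83:911--938, 2021.

\bibitem{lindley} D.~V. Lindley. The theory of queues with a single server. \emph{Proceedings of the Cambridge Philosophical Society}, 48:277--289, 1952.

\bibitem{matula} P.~Matu{\l}a. A note on the almost sure convergence of sums of negatively dependent random variables. \emph{Statistics \& Probability Letters}, 15:209--213, 1992.

\bibitem{mcdiarmid} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

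\bibitem{newman} C.~M. Newman and A.~L. Wright. An invariance principle for certain dependent sequences. \emph{Annals of Probability}, 9:671--675, 1981.

\bibitem{sharp} M.~Pournaderi. Sharp training-conditional coverage for conformal prediction under covariate shift. arXiv:2609.33456, 2026.

\bibitem{px} M.~Pournaderi and Y.~Xiang. Training-conditional coverage bounds under covariate shift. \emph{Transactions on Machine Learning Research}, 2026. arXiv:2405.16594.

\bibitem{vovk} V.~Vovk. Conditional validity of inductive conformal predictors. In \emph{Asian Conference on Machine Learning}, pages 475--490, 2012.

\end{thebibliography}

\end{document}
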